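# A SHORT PROOF THAT THE NORMED INFORMATION DISTANCE IS A PSEUDOMETRIC

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Qualitative data have no geometry of their own, but entropy supplies one. Van Emden proved that the normed information distance between jointly distributed random variables with finitely many outcomes is a pseudometric.

In chapter 1 we prove this theorem for all discrete variables with finite joint entropies. The triangle inequality takes one estimate: three weights in an identity are raised to a common upper bound. The only fact about the logarithm needed beyond its basic rules is $\ln t\le t-1$. The same device gives the cases of equality and treats the distance normed by the larger marginal entropy.

In chapter 2 we shorten van Emden's proofs of two results on positive definite matrices. These are his bounds for the condition number and his bounds for Jacobi's iteration with two blocks.

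## 1. DISTANCE FOR QUALITATIVE DATA

### 1.1. INTRODUCTION

Suppose that attributes, such as the colour and the habitat of a plant, are to be grouped by how much they reveal about each other. One may compare two attributes by the fraction of their joint information that they do not share. Grouping by this fraction is reasonable provided that two attributes close to a third are close to each other. The triangle inequality guarantees this. What makes it less than obvious is that its three fractions have three different denominators.

Van Emden's tract [3] proves the inequality in its theorem 1.3. The tract does not single out a main theorem. We take this one, because it underlies the metric model of classification there, and because van Emden presents his proof as supplying what Rajski [10], who stated the result, had left out. A reader more interested in the two results that close the tract will find them in chapter 2.

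Van Emden first proves the triangle inequality for the unnormed distance. He then distinguishes four cases according to the sizes of the entropies. The simplest later proof known to us is Horibe's [4], with which we compare ours in 1.4.

### 1.2. A COMMON BOUND FOR THREE ENTROPIES

All random variables in this chapter are discrete and jointly distributed, with finite joint entropies. Finiteness is automatic when, as in [3], there are finitely many outcomes. We write $p$ for the joint distribution and its marginals, and put
$$H(x)=-E\ln p(x),\qquad H(x,y)=-E\ln p(x,y),$$
and so on. Since $1\ge p(x)\ge p(x,y)\ge p(x,y,z)$, we have, for the variables taken in any order,
$$0\le H(x)\le H(x,y)\le H(x,y,z).\tag{1.1}$$

Given $x$, $y$ and $z$, let
$$M=H(x,y)+H(y,z)-H(y).$$
The next fact is a standard consequence of Gibbs' inequality. We include the usual proof so that nothing has to be quoted.

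**LEMMA 1.1**

None of $H(x,y)$, $H(y,z)$, $H(x,z)$ exceeds $M$.

PROOF. The numbers $q=p(x,y)\,p(y,z)/p(y)$, defined where $p(y)>0$, have sum 1. Summing over the outcomes with $p=p(x,y,z)>0$, we get
$$H(x,y,z)-M=\sum p\ln(q/p)\le\sum(q-p)\le0 .$$
Now apply (1.1). ∎

### 1.3. THE TRIANGLE INEQUALITY IN TERMS OF WEIGHTS

The *interaction* of $x$ and $y$ is $R(x,y)=H(x)+H(y)-H(x,y)$. Their unnormed distance is $D(x,y)=H(x,y)-R(x,y)$. Their *normed distance* is $d(x,y)=D(x,y)/H(x,y)$, with $d(x,y)=0$ if $H(x,y)=0$. Thus
$$H(x,y)\,d(x,y)=2H(x,y)-H(x)-H(y).\tag{1.2}$$
This also holds when $H(x,y)=0$, because both sides then vanish by (1.1).

**THEOREM 1.1** (theorem 1.3 of [3])

On jointly distributed discrete random variables with finite joint entropies, $d$ is a pseudometric. That is, $d$ is non-negative and symmetric, $d(x,x)=0$, and
$$d(x,y)+d(y,z)\ge d(x,z).$$

PROOF. Symmetry, $d(x,x)=0$ and $0\le d\le2$ are immediate from the definition and (1.1). Give the non-negative numbers $d(x,y)$, $d(y,z)$ and $2-d(x,z)$ the weights $H(x,y)$, $H(y,z)$ and $H(x,z)$. By lemma 1.1 and (1.2),
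$$
\begin{aligned}
M\,&[\,d(x,y)+d(y,z)+2-d(x,z)\,]\\
&\ge H(x,y)\,d(x,y)+H(y,z)\,d(y,z)+H(x,z)\,(2-d(x,z))\\
&=[2H(x,y)-H(x)-H(y)]+[2H(y,z)-H(y)-H(z)]+[H(x)+H(z)]\\
&=2M .
\end{aligned}
$$
If $M>0$, divide by $M$. If $M=0$, the three joint entropies vanish, and so do the three distances. ∎

### 1.4. REMARKS ABOUT EARLIER PROOFS

Horibe's proof [4], which we take from its presentation by Delsol et al. [2, proposition 16], has the following steps.

a) Split $d(x,y)$ into the halves $H(x|y)/H(x,y)$ and $H(y|x)/H(x,y)$, where $H(x|y)=H(x,y)-H(y)$.

b) Prove $H(x|z)\le H(x|y)+H(y|z)$.

c) Enlarge the denominators of two halves to a common value, and add the fractions.

d) Compare their sum with the third half, using b) and the monotonicity of $t/(t+c)$.

e) Exchange $x$ and $z$, and add the two resulting inequalities.

Kraskov et al. [8] use the same steps in a different order.

Another route is the Steinhaus transform, named after the distance between sets in [9]. One first proves that $D$ is a pseudometric. One then proves that, for any pseudometric $D$ and any point $o$,
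$$\frac{2D(x,y)}{D(x,o)+D(y,o)+D(x,y)}$$
is again a pseudometric, and takes a constant variable for $o$. The usual proof of this second statement repeats c) and d). Kjos-Hanssen [6, lemma 5] gives a general form, crediting Sra.

Our ingredients occur in this earlier work. The number $M$ is Horibe's common denominator, and b) is a rewriting of $H(x,z)\le M$. The analogue of $2-d$ for sets appears in Kosub [7], who goes on to use two inequalities between products.

The simplification comes from the observation that the three weighted terms add up to exactly $2M$. Once $d(x,z)$ is replaced by $2-d(x,z)$, all three sides of the triangle are estimated in the same direction, at once, and for the same reason. Steps a), d) and e) disappear, and no auxiliary distance has to be shown to satisfy a triangle inequality. Vanishing denominators reduce to the single case $M=0$. We have not found this argument in the literature.

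### 1.5. EQUALITY, AND ANOTHER NORMALIZATION

A proof with one estimate shows exactly what is lost. Subtracting its two sides gives
$$
\begin{aligned}
M\,[\,d(x,y)+d(y,z)-d(x,z)\,]={}&H(z|y)\,d(x,y)+H(x|y)\,d(y,z)\\
&+(M-H(x,z))\,(2-d(x,z)).
\end{aligned}\tag{1.3}
$$
Lemma 1.1 with a constant middle variable gives $R\ge0$. Hence $d\le1$, and the last factor in (1.3) is positive.

Suppose that $d(x,y)$ and $d(y,z)$ are positive. By (1.3), the triangle inequality is an equality precisely when $H(x|y)=H(z|y)=0$ and $H(y)=H(x,z)$. This means that $y$ and the pair $(x,z)$ determine each other almost surely. We do not claim this characterization as new; see [2] for the geometry of $d$.

Now put $h(x,y)=\max(H(x),H(y))$ and $d'(x,y)=1-R(x,y)/h(x,y)$, with $d'(x,y)=0$ if $h(x,y)=0$. Kraskov et al. [8, theorem 2] prove the triangle inequality for $d'$ in four cases. Weights make these unnecessary too.

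**THEOREM 1.2**

Under the assumptions of theorem 1.1, $d'$ is a pseudometric.

PROOF. Symmetry and $d'(x,x)=0$ are clear, and $0\le R\le h$ gives $0\le d'\le1$. Let $N=h(x,y)+h(y,z)-H(y)$. Then $N$ is at least $h(x,y)$ and $h(y,z)$, and therefore at least $h(x,z)$. Using these three weights,
$$
\begin{aligned}
N\,&[\,d'(x,y)+d'(y,z)+1-d'(x,z)\,]\\
&\ge h(x,y)-R(x,y)+h(y,z)-R(y,z)+R(x,z)\\
&=N+M-H(x,z)\ \ge\ N .
\end{aligned}
$$
If $N>0$, divide by $N$. If $N=0$, all three distances vanish. ∎

## 2. TWO RESULTS FOR QUANTITATIVE DATA

### 2.1. BOUNDS FOR THE CONDITION NUMBER

Let $V$ be a real symmetric positive definite matrix of order $n\ge2$ and trace 1, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its condition number is $k=\lambda_1/\lambda_n$. Put $s=\sum\lambda_i^2$, so that $1/n\le s\le1$. In terms of van Emden's complexity $C$ we have $s=nC+1/n$.

For a positive integer $m$, consider the parabolas
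$$f_m(t)=mt^2+(1-mt)^2,\qquad g(t)=t^2+\frac{(1-t)^2}{n-1}.$$
The first has its minimum $1/(m+1)$ at $t=1/(m+1)$. The second has its minimum $1/n$ at $t=1/n$. Let $h$ now denote the integer with $h\le1/s<h+1$. The following roots are then real:

- $\alpha_0$, the larger root of $f_h(t)=s$;
- $\beta_1$, the smaller root of $f_{n-1}(t)=s$;
- $\beta_0\le\alpha_1$, the roots of $g(t)=s$.

Van Emden obtains the next theorem from four applications of a theorem on majorization. Three elementary inequalities suffice.

**THEOREM 2.1** (theorem 3.9 of [3])

For $V$ as above, $\alpha_0\le\lambda_1\le\alpha_1$ and $\beta_0\le\lambda_n\le\beta_1$. Hence $k\ge\alpha_0/\beta_1$. If $s<1/(n-1)$, then also $k\le\alpha_1/\beta_0$.

PROOF. Toss $n$ independent coins with probabilities of heads $\lambda_i/\lambda_1$. The number $X$ of heads has mean $\mu=1/\lambda_1$ and variance $\mu-s\mu^2$. Because $X$ is an integer,
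$$0\le E[(X-h)(X-h-1)]=h+(\mu-h)^2-s\mu^2=\mu^2\,(f_h(\lambda_1)-s).$$
Since $\lambda_1\ge s>1/(h+1)$, it follows that $\lambda_1\ge\alpha_0$.

Next,
$$f_{n-1}(\lambda_n)-s=\sum_{i\ne j}(\lambda_i-\lambda_n)(\lambda_j-\lambda_n)\ge0 ,$$
where the sum is over ordered pairs. Since $\lambda_n\le1/n$, it follows that $\lambda_n\le\beta_1$.

Cauchy's inequality for the eigenvalues other than $\lambda_i$ gives $g(\lambda_i)\le s$, so $\beta_0\le\lambda_i\le\alpha_1$ for every $i$. Finally, $s<1/(n-1)=g(0)$ implies $\beta_0>0$. ∎

The bounds $\alpha_1$, $\beta_0$ and $\beta_1$, and their elementary derivations, are familiar; see Wolkowicz and Styan [11]. For $\alpha_0$ we have borrowed the use of two consecutive integers from the standard proof of the inequality of Dawson and Sankoff [1].

### 2.2. INTERACTION AND JACOBI'S ITERATION

Let $A$ be a real symmetric positive definite matrix, partitioned with diagonal blocks $A_{11}$ and $A_{22}$ of orders $1\le l\le m$. Let $B=\mathrm{diag}(A_{11},A_{22})$. Each cycle of Jacobi's block iteration for $Ax=b$ multiplies the error by $J=I-B^{-1}A$.

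Put $Q=\det A/\det B$. For a normal vector with covariance matrix $A$, the interaction between the two groups of components is $-\frac12\ln Q$. Weak interaction therefore means that $Q$ is near 1, and the next theorem shows that this forces fast convergence.

**THEOREM 2.2** ((3.31) and (3.32) of [3])

For $A$ as above, the eigenvalues of $J$ are $\pm\rho_1,\dots,\pm\rho_l$ and $m-l$ further zeros, where $1>\rho_1\ge\dots\ge\rho_l\ge0$. Moreover,
$$\rho_1^2\le\sum_j\rho_j^2\le l\,(1-Q^{1/l})\qquad\text{and}\qquad\prod_j\rho_j^2\le\rho_1^2\le1-Q .$$

PROOF. The matrix $B^{-1}A$ is similar to the positive definite matrix $B^{-1/2}AB^{-1/2}$. So $J$ is diagonalizable, with real eigenvalues less than 1.

The diagonal blocks of $J$ vanish. Its rank is therefore at most $2l$, and changing the signs of the last $m$ coordinates shows that $J$ is similar to $-J$. This proves the statement about the eigenvalues, and gives
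$$Q=\det(I-J)=\prod_j(1-\rho_j^2).$$
The inequality of the arithmetic and geometric means yields $Q^{1/l}\le1-\frac1l\sum_j\rho_j^2$. As every factor lies in $(0,1]$, we also have $Q\le1-\rho_1^2$. The remaining two inequalities follow from $0\le\rho_j<1$. ∎

When $\rho_l>0$, van Emden's gain in information per cycle, $-2\ln\prod_j\rho_j^2$, is thus at least $-2\ln(1-Q)$.

The product formula goes back to Hotelling [5]. The change of signs is classical in the theory of iterative methods begun by Young [12]. Here it replaces the block eliminations of [3].

### 2.3. CONCLUDING REMARK

None of the theorems above is new, and none of the proofs uses a result of [3]. For theorem 1.1 we claim a proof simpler than every earlier one known to us, in the sense specified in 1.4. For chapter 2, which combines classical devices, we claim only that the proofs are simpler than those of the tract.
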